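\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\rk}{\operatorname{rk}}

\title{Asymptotic Accuracy of Bayes Estimation\\
When Redundant Components Cannot Be Eliminated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Mixture models are often fitted with more components than necessary,
in the expectation that a Dirichlet prior with a small hyperparameter will remove the surplus.
We show that this can fail in the latent class model,
even if the true model is identifiable at its own size $K^*$
and has a positive definite Fisher information matrix.
For a true model with 20 components, a learning model with 21 components
keeps all of them for every hyperparameter,
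and its Bayes factor against the correct size diverges.
For true models with three items and 256 components,
the number of components that the posterior keeps can be arbitrarily large.
We also determine how large the effect can be.
With $N+1$ items, redundancy can divide the leading coefficient of the free energy
by a factor of order $(K^*)^{1-1/N}$, and by no larger order.
The error of latent-variable estimation is then nearly $(d^*/2)(\ln n)/n$ or more,
where $d^*$ is the dimension of the true model, however small the hyperparameter is.
Hence Yamazaki's lower bound on this error, which is proportional to the hyperparameter,
has no matching upper bound, and the elimination phase stated in the same work need not exist.
\end{abstract}

\section{Introduction}
A mixture model explains observable data by means of an unobservable label.
The true number $K^*$ of labels is rarely known, so the learning model usually has $K>K^*$ components.
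Such a model is singular.
Its Bayes free energy grows as $\lambda_X\ln n$,
where the learning coefficient $\lambda_X$ is determined by the geometry of the parameters
that express the true distribution \cite{Watanabe}.
For a regular model of the correct size, the coefficient is $d^*/2$,
half the number of parameters \cite{Schwarz}.

Yamazaki \cite{Yamazaki} applied this theory to the estimation of the labels.
Under a symmetric Dirichlet prior with hyperparameter $\eta$,
the Kullback-Leibler error $D(n)$ per label has the leading term
\begin{align*}
\Big\{\frac{d^*}{2}+(K-K^*)\eta-\lambda_X\Big\}\frac{\ln n}{n},
\end{align*}
and the coefficient in braces is at least $(K-K^*)\eta/2$.
The same work states for general mixtures that $\lambda_X>d^*/2$,
and that the posterior eliminates all redundant components when $\eta$ is small
(Lemma 16 and Theorem 5 in \cite{Yamazaki}).
These statements would make the lower bound tight within a factor of two,
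and the cost of redundancy could be made as small as we wish by reducing $\eta$.
We ask whether this is so, and if not, how large the cost can be.

Existing results favor elimination.
Rousseau and Mengersen \cite{RM} proved it under a strong identifiability condition.
A prior on the number of components gives a consistent estimate of $K^*$
when mixtures of all sizes are identifiable \cite{Nobile,Guha,Miller}.
The familiar failures come from misspecification \cite{Cai}
or from priors with infinitely many components \cite{MH}.
The latent class model, also called the naive Bayes model, is not covered by these consistency theorems,
because it is identifiable only at limited sizes \cite{AMR}.
Learning coefficients have been studied for two-class models \cite{RG,WW}
and for related matrix factorizations \cite{Hayashi,HME},
and their generic values are the basis of the singular BIC \cite{DP}.
We know of no earlier example in which a redundant model
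has a smaller coefficient than an identifiable and regular model of the correct size.

We obtain three results for the latent class model.
In each of them the true parameter is an interior point,
is unique up to labels among models with $K^*$ components,
and has a positive definite Fisher matrix.
\begin{enumerate}
\item One redundant component can give $\lambda_X<d^*/2$.
It is then neither emptied nor merged, whatever the value of $\eta$ (Theorem \ref{th:one}).
\item For a fixed $K^*$, the posterior can keep arbitrarily many components.
Selection by the marginal likelihood overestimates $K^*$ by an arbitrary amount,
although BIC is consistent (Theorem \ref{th:many} and Corollary \ref{cor:select}).
\item For $N+1\ge3$ items, the smallest possible value of $2\lambda_X/d^*$
has the order $\rho=(K^*)^{-1+1/N}$ as $K^*$ grows through the $N$th powers
(Theorems \ref{th:many} and \ref{th:limit}).
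\end{enumerate}
Table \ref{tab:summary} shows what the third result means for the two estimation targets.
\begin{table}[t]
\centering
\caption{Leading coefficients for a fixed number $N+1$ of items, with $\rho=(K^*)^{-1+1/N}$}
\begin{tabular}{|c|c|c|}
\hline
Coefficient of $\ln n$ in & $K=K^*$ & $K>K^*$, extreme case\\
\hline
Free energy $F_X(n)$ & $d^*/2$ & $\Theta(\rho)\,d^*/2$\\
\hline
Label error $nD(n)$ & $0$ & $(1-\Theta(\rho))\,d^*/2+(K-K^*)\eta$\\
\hline
\end{tabular}
\label{tab:summary}
\end{table}

Our starting point comes from the geometry of nonnegative matrix factorization \cite{MSS,GG}:
the shortest factorization need not be the one whose factors span the smallest subspace.
We show that the posterior can prefer the small subspace to the small number of components.
The main difficulty is to produce this effect while the shortest decomposition is unique and regular,
which is impossible for matrices with positive factors.
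That nonnegativity can make a tensor decomposition unique when the real one is not
is also shown in \cite{WY}.

Section \ref{sec:model} defines the model and the error function.
Section \ref{sec:volume} relates the free energy and the posterior to linear spans of components,
and Section \ref{sec:construct} constructs the true models.
The main theorems are in Section \ref{sec:main},
followed by a discussion in Section \ref{sec:disc} and conclusions in Section \ref{sec:conc}.
All proofs are in the appendices.

\section{The Latent Class Model and Accuracy of the Bayes Estimation}
\label{sec:model}
This section fixes the notation, which follows \cite{Yamazaki} where possible.

\subsection{Latent Class Models and Regular True Models}
An observation $x=(x^0,\dots,x^N)$ consists of $N+1\ge3$ items, and item $j$ has $I_j\ge2$ values.
The learning model is
\begin{align*}
p(x|w)=\sum_{k=1}^K a_k\prod_{j=0}^N b_k^j(x^j),
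\end{align*}
where $a$ and each $b_k^j$ are probability vectors.
The latent variable $y$ is the index $k$.
The parameter space $W=W_K$ is a product of closed simplices.
We write $b_k=(b_k^0,\dots,b_k^N)$ and call $\sum_k a_k\delta_{b_k}$ the mixing measure.
A component is \emph{active} if $a_k>0$.
We regard $p_w=p(\cdot|w)$ as a tensor, with the Euclidean norm $\|\cdot\|$.

The prior is
\begin{align*}
\varphi(w;\eta)\propto\varphi_b(b_1,\dots,b_K)\prod_{k=1}^K a_k^{\eta-1},\qquad \eta>0,
\end{align*}
where $\varphi_b$ is any density bounded above and below by positive constants.
Define
\begin{align*}
d'=\sum_{j=1}^N(I_j-1),\qquad d^*=K^*(I_0+d')-1=\dim W_{K^*}.
\end{align*}
We say that $q=p_{w^*}$, where $w^*$ is an interior point of $W_{K^*}$,
is a \emph{regular true model} if the following conditions hold:
\begin{description}
\item[(R1)] Every $w\in W_{K^*}$ with $p_w=q$ is a relabeling of $w^*$.
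\item[(R2)] The Fisher information matrix of the $K^*$-component model is positive definite at $w^*$.
Equivalently, the derivative of $w\mapsto p_w$ is injective there.
\end{description}
By (R1), no model with fewer than $K^*$ components attains $q$.
In particular, the minimality condition of \cite{Yamazaki} holds.
For the learning model, let $W_X^t=\{w\in W_K: p_w=q\}$.

\subsection{The Free Energy and the Error Function}
Let $(X^n,Y^n)$ be $n$ independent observations from the true model together with their labels.
Let $Z(X^n)=Z_K(X^n)$ and $Z(X^n,Y^n)$ be the marginal likelihoods of the incomplete and the complete data.
The Bayes estimate of the labels is $p(Y^n|X^n)=Z(X^n,Y^n)/Z(X^n)$.
The average free energies and the error function are
\begin{align*}
F_X(n)&=E\Big[\ln\frac{q(X^n)}{Z(X^n)}\Big],\qquad
F_{XY}(n)=E\Big[\ln\frac{q(X^n,Y^n)}{Z(X^n,Y^n)}\Big],\\
D(n)&=\frac1nE\Big[\ln\frac{q(Y^n|X^n)}{p(Y^n|X^n)}\Big]=\frac{F_{XY}(n)-F_X(n)}{n}.
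\end{align*}
It is known that $F_{XY}(n)=\{d^*/2+(K-K^*)\eta\}\ln n+O(1)$
(Lemma 13 and the proof of Theorem 8 in \cite{Yamazaki}).
In our model this also follows from Stirling's formula,
since $Z(X^n,Y^n)$ is a product of Dirichlet integrals up to bounded factors.
Thus
\begin{align}
nD(n)=\Big\{\frac{d^*}{2}+(K-K^*)\eta\Big\}\ln n-F_X(n)+O(1).\label{eq:D}
\end{align}
With $H_X(w)=\sum_x q(x)\ln\{q(x)/p(x|w)\}$, the learning coefficient is
\begin{align*}
\lambda_X=\sup\Big\{\lambda\ge0:\int H_X(w)^{-\lambda}\varphi(w;\eta)dw<\infty\Big\},
\end{align*}
so that $-\lambda_X$ is the largest pole of the zeta function of $H_X$.
The function $H_X$ is analytic near $W_X^t$.
It becomes analytic on the whole parameter space if the entries of the $b_k^j$
are bounded below by a sufficiently small constant,
and this restriction changes none of our results.

\section{Asymptotic Analysis Based on the Prior Volume}
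\label{sec:volume}
In this section, we reduce the analysis to linear algebra.
Throughout the paper, $c$ and $C$ in estimates denote positive constants
that do not depend on $n$ or $\epsilon$.
The proofs of the four lemmas are in Appendix B.

\subsection{Relation between the Free Energy and the Volume}
For a Borel set $O\subset W$, define
\begin{align*}
V_O(\epsilon)=\int_{O\cap\{\|p_w-q\|\le\epsilon\}}\varphi(w;\eta)dw,\qquad
\bar Z(O)=\int_O\prod_{i=1}^n\frac{p(x_i|w)}{q(x_i)}\varphi(w;\eta)dw,
\end{align*}
and put $V=V_W$.
The posterior probability of $O$ is $\bar Z(O)/\bar Z(W)$.
The first lemma is an elementary form of the standard relation
between volume and free energy \cite{Watanabe}.
\begin{lemma}
\label{lem:volume}
(i) If $V_O(\epsilon)\le C\epsilon^\nu$ for small $\epsilon$, then $\bar Z(O)=O_p(n^{-\nu/2})$.
If $O=W$, then also $\lambda_X\ge\nu/2$ and $F_X(n)\ge(\nu/2)\ln n+O(1)$.

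(ii) If $V(\epsilon)\ge c\epsilon^\nu$ for small $\epsilon$, then $1/\bar Z(W)=O_p(n^{\nu/2})$,
$\lambda_X\le\nu/2$, and $F_X(n)\le(\nu/2)\ln n+O(1)$.
\end{lemma}

\subsection{Width of a Parameter}
Separating item $0$ from the others, we write
\begin{align}
p_w=\sum_{k=1}^K U_k\otimes B_k,\qquad U_k=a_kb_k^0,\quad B_k=b_k^1\otimes\dots\otimes b_k^N.\label{eq:UB}
\end{align}
The \emph{width} of $w$ is
\begin{align*}
s(w)=\dim\operatorname{span}\{B_k:U_k\ne0\}.
\end{align*}
Let $\rk(w)$ be the rank of the derivative of $p_w$ with respect to the parameters of the active components,
the inactive components being held fixed.
\begin{lemma}
\label{lem:upper}
Every $w\in W$ has a neighborhood $O$ such that $V_O(\epsilon)\le C\epsilon^{\rk(w)}$.
Moreover, $\rk(w)\ge I_0s(w)-1$.
If $w$ has the mixing measure of a regular true model, then $\rk(w)\ge d^*$.
\end{lemma}
\begin{lemma}
\label{lem:lower}
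Suppose that $q$ is expressed by an interior point of $W_{K_1}$ of width at most $s$.
For every $K\ge K_1$, it holds that $V(\epsilon)\ge c\epsilon^\nu$ for small $\epsilon$, where
\begin{align*}
\nu=I_0s-1+K_1d'+(K-K_1)\min\{\eta,d'\}.
\end{align*}
\end{lemma}
In these exponents, a unit of width costs $I_0$,
whereas an additional component that does not increase the width costs at most $d'$.
When $I_0$ is large, a narrow parameter with many components
can therefore outweigh a wide one with few components.

\subsection{Components Kept by the Posterior Distribution}
Let $\Gamma(m,\delta)$ be the set of parameters having $m$ components
whose mixing ratios exceed $\delta$ and whose mutual distances $\|b_k-b_l\|$ exceed $\delta$.
We say that the posterior \emph{keeps $m$ components} if, for some fixed $\delta>0$,
the posterior probability of $\Gamma(m,\delta)$ tends to one in probability.
These components disappear neither by emptying nor by merging.
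\begin{lemma}
\label{lem:keep}
Suppose that $\rk(w)\ge\nu'$ for every $w\in W_X^t$ whose mixing measure has at most $m$ atoms.

(i) If $K\le m$, then $V(\epsilon)\le C\epsilon^{\nu'}$.

(ii) If $V(\epsilon)\ge c\epsilon^{\nu}$ for small $\epsilon$, where $\nu<\nu'$,
then the posterior keeps $m+1$ components.
\end{lemma}

\section{Construction of the True Models}
\label{sec:construct}
We need a regular true model that has a second expression with more components and a smaller width.
We first allow zeros in the parameters and then remove them.
The lemmas of this section are proved in Appendix C.

\subsection{Rigid Decompositions}
Let $\mathcal P$ be the compact set of product distributions on items $1,\dots,N$.
A \emph{decomposition of length $K$} of a nonnegative tensor $Q$ is an expression
\begin{align*}
Q=\Psi(U,B)=\sum_{k=1}^K U_k\otimes B_k,\qquad U_k\ge0,\quad B_k\in\mathcal P.
\end{align*}
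Zero terms are allowed, and the width is defined as above.
When we display unnormalized product tensors in place of the $B_k$,
their total masses are understood to be absorbed in the $U_k$.
A decomposition is \emph{rigid} if it has no zero term,
it is the only decomposition of its length up to order,
and the derivative of $\Psi$ is injective at it.
In this derivative, each factor of $B_k$ varies among the real vectors with sum one.

For $0<\tau<1$, let $\mathcal S_\tau$ be the linear map that acts on every item $j$ by
\begin{align*}
v\mapsto(1-\tau)v+\frac{\tau}{I_j}\Big(\sum_x v(x)\Big)\mathbf 1 .
\end{align*}
Let $q_{\tau,L}$ be the distribution obtained by normalizing $\mathcal S_\tau Q$
and splitting each value of item $0$ into $L$ equally likely values.
\begin{lemma}
\label{lem:smooth}
Suppose that $Q$ has a rigid decomposition of length $K^*$,
and a decomposition of length $K_1$ and width $s$ with no zero term.
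For all sufficiently small $\tau$ and all $L\ge1$,
$q_{\tau,L}$ is a regular true model with $K^*$ components,
and it is expressed by an interior point of $W_{K_1}$ of width $s$.
If, for a given $K_0$, every decomposition of $Q$ of length $K_0$ has width at least $K^*$,
the same holds for $q_{\tau,L}$ when $\tau$ is sufficiently small.
\end{lemma}

\subsection{Two Families of Tensors}
We denote standard basis vectors by $e$ with a subscript.
\begin{example}
\label{ex:pentagon}
Let $N=3$. Item $2$ is a row $r\in\{1,\dots,4\}$, item $3$ is a column $l\in\{1,\dots,5\}$,
and item $1$ has the nine values $\mathsf R_1,\dots,\mathsf R_4,\mathsf C_1,\dots,\mathsf C_5$.
Define five functions, each affine in $\alpha$ and in $\beta$ separately, by
\begin{align*}
g_i(\alpha,\beta)&=(\beta-i)(\beta-i-1)+(\alpha-\beta)\beta\qquad(1\le i\le4),\\
g_5(\alpha,\beta)&=(\alpha-1)(5-\beta).
\end{align*}
With $g=(g_1,\dots,g_5)$, put $u_{rl}=g(5+r,l)$ for $r\le3$ and $u_{4l}=g(l,l)$.
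These vectors are nonnegative, and they define the $5\times9\times4\times5$ tensor
\begin{align}
Q=\sum_{r=1}^4\sum_{l=1}^5u_{rl}\otimes(e_{\mathsf R_r}+e_{\mathsf C_l})\otimes e_r\otimes e_l.\label{eq:pentagon}
\end{align}
\end{example}
The vectors $u_{4l}$ form the slack matrix of a pentagon, which has rank three and nonnegative rank five.
This difference of two allows a second decomposition to be longer and narrower at the same time.
\begin{lemma}
\label{lem:pentagon}
The decomposition in Eq.~\ref{eq:pentagon}, which has length $20$, is rigid.
The same tensor has a decomposition of length $21$ and width at most $19$ with no zero term.
\end{lemma}

The next family makes the second decomposition much narrower.
\begin{example}
\label{ex:grid}
Let $N,J\ge2$ and $G=\{1,\dots,J\}^N$.
For $z\in G$, put $|z|=z_1+\dots+z_N$, and read subscripts modulo $N$.
Item $i\ge1$ is a pair $(z_i,\omega_i)\in\{1,\dots,J\}\times\{0,1\}$,
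and item $0$ is a pair $(t,h)\in\{1,\dots,T\}\times\{1,\dots,N\}$.
Define
\begin{align}
Q_T(t,h,z,\omega)=z_h\,t^{-|z|}\prod_{i=1}^N z_{i+1}^{\,\omega_i}.\label{eq:grid}
\end{align}
The items are independent given $z$.
With $v_l=(1,l)\in\mathbb R^2$, this gives the decomposition
\begin{align}
Q_T=\sum_{k\in G}u_k\otimes A_k,\qquad
u_k(t,h)=k_ht^{-|k|},\quad A_k=\bigotimes_{i=1}^N(e_{k_i}\otimes v_{k_{i+1}}).\label{eq:gridtrue}
\end{align}
The items are also independent given $(t,h,\omega)$, which gives a second decomposition.
\end{example}
\begin{lemma}
\label{lem:grid}
The tensor $Q_T$ has a decomposition of length $2^NNT$ and width at most $2^NN(NJ-N+1)$ with no zero term.
For every $K_0\ge J^N$, there is a $T$ such that Eq.~\ref{eq:gridtrue} is rigid
and every decomposition of $Q_T$ of length $K_0$ has width at least $J^N$.
\end{lemma}

\section{Asymptotic Bounds on the Error Function}
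\label{sec:main}
This section presents the main results. Their proofs are in Appendix A.

\subsection{A Single Redundant Component}
Example \ref{ex:pentagon} shows that the smallest possible redundancy is enough to defeat elimination.
\begin{theorem}
\label{th:one}
For $(I_0,I_1,I_2,I_3)=(20,9,4,5)$, there is a regular true model with $K^*=20$ and $d^*=699$
that has the following properties for $K=21$ and every $\eta>0$:
\begin{align*}
\lambda_X\le347<\frac{d^*}{2},\qquad
D(n)\ge\Big(\frac52+\eta\Big)\frac{\ln n}{n}+O\Big(\frac1n\Big).
\end{align*}
The posterior keeps all $21$ components, and $Z_{20}(X^n)/Z_{21}(X^n)=O_p(n^{-5/2})$.
\end{theorem}
In this setting, the lower bound of \cite{Yamazaki} has the coefficient $\eta/2$.
The ratio of the actual coefficient to that bound diverges as $\eta\to0$.

\subsection{The Largest Effect of Redundancy}
Recall that $\rho=(K^*)^{-1+1/N}$.
Example \ref{ex:grid} leads to the following theorem.
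\begin{theorem}
\label{th:many}
Let $N\ge2$ and $K^*=J^N$, where $J$ is a positive integer with $J^{N-1}\ge2^NN^2$.
For every integer $K_0\ge K^*$ and every $\Lambda>0$,
there are a regular true model with $N+1$ items and $K^*$ components, and an integer $K_1>K_0$,
with the following properties.
Whenever $K\ge K_1$ and $(K-K_1)\min\{\eta,1\}\le\Lambda$,
the posterior keeps $K_0+1$ components, and
\begin{align*}
\lambda_X&<2^NN^2\rho\,\frac{d^*}{2},\\
D(n)&\ge\Big\{(1-2^NN^2\rho)\frac{d^*}{2}+(K-K^*)\eta\Big\}\frac{\ln n}{n}+O\Big(\frac1n\Big).
\end{align*}
\end{theorem}
The condition on $(K,\eta)$ covers all $\eta$ when $K_1\le K\le K_1+\Lambda$,
and it covers all sufficiently small $\eta$ for every $K\ge K_1$.
The size $K^*$ does not depend on $K_0$.
For instance, $N=2$ and $J=16$ give true models with three items and $256$ components
for which the posterior keeps any prescribed number of components.

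Treating the number of components as unknown does not help.
\begin{corollary}
\label{cor:select}
For the true model of Theorem \ref{th:many}, let $K$ have any prior with positive mass at $K_1$.
Then the posterior probability of $\{K\le K_0\}$ tends to zero in probability.
In contrast, BIC selects $K^*$ with probability tending to one
from any finite set of sizes that contains $K^*$.
\end{corollary}

The last theorem shows that the factor $\rho$ is optimal for every number of items.
\begin{theorem}
\label{th:limit}
For every regular true model with $N+1$ items, every $K\ge K^*$, and every $\eta>0$,
\begin{align*}
\lambda_X&\ge\frac{\rho}{N+2}\,\frac{d^*}{2},\\
D(n)&\le\Big\{\Big(1-\frac{\rho}{N+2}\Big)\frac{d^*}{2}+(K-K^*)\eta\Big\}\frac{\ln n}{n}+O\Big(\frac1n\Big).
\end{align*}
\end{theorem}
Thus, for the sizes $K^*$ in Theorem \ref{th:many},
the infimum of $2\lambda_X/d^*$ over the $I_j$, the regular true models, $K$, and $\eta$
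lies between $\rho/(N+2)$ and $2^NN^2\rho$.
With three items it has the order $1/\sqrt{K^*}$.

\section{Discussion}
\label{sec:disc}
\subsection{Absence of the Elimination Phase}
Theorem \ref{th:one} contradicts the inequality $\lambda_X>d^*/2$ in Lemma 16 of \cite{Yamazaki},
as well as the existence of the first phase in Theorem 5 of that paper.
The argument there deduces the inequality from minimality and a count of parameters.
Lemma \ref{lem:upper} confirms the bound $d^*/2$ locally,
near the parameters obtained by emptying or duplicating components.
However, $W_X^t$ can have other parts, which the conditions (R1) and (R2) do not control.
The expansion of $D(n)$ and its lower bound (Theorems 8 and 9 in \cite{Yamazaki}) are not affected.

\subsection{Opposite Effects on the Two Estimation Targets}
The free energy $F_X(n)$ is the sum of the Bayes generalization errors at the sample sizes $0,\dots,n-1$.
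For $K=K^*$, it equals $(d^*/2)\ln n+O(1)$, and $D(n)=O(1/n)$.
In Theorem \ref{th:many}, the redundant model has a cumulative prediction error
that is smaller by a factor of order $(K^*)^{1-1/N}$.
By Eq.~\ref{eq:D}, everything that it gains in prediction is added to the error on the labels.
The marginal likelihood measures only the former,
and so it selects a model whose labels are much less accurate.

\subsection{Scope of the Examples}
The true models above are exceptional.
A coefficient below $d^*/2$ is a form of superefficiency,
which can occur only on a null set of parameters \cite{Rissanen,BH}.
Our results show that identifiability and a positive definite Fisher matrix do not exclude this set.

By choosing a basis among the $B_k$ in Eq.~\ref{eq:UB},
we see that the width of any $w\in W_X^t$ is at least the real tensor rank of $q$.
Our mechanism therefore requires the real rank to be smaller than $K^*$,
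and it cannot operate under Kruskal's condition \cite{Kruskal}.
The values of $\tau$ and $T$ come from compactness arguments, and we give no numerical bounds for them.
In Theorem \ref{th:many}, the number $I_0$ grows with $K_0$ and $\Lambda$.
We do not know whether $\lambda_X<d^*/2$ is possible for a regular true model whose items are all binary.

\section{Conclusions}
\label{sec:conc}
We have constructed regular latent class models
for which no Dirichlet hyperparameter eliminates the redundant components.
One redundant component suffices, and the number of surviving components is not bounded by any function of $K^*$.
With $N+1$ items, the largest reduction of the learning coefficient is a factor of order $(K^*)^{1-1/N}$.
In the worst case, the coefficient of the latent-variable error
therefore contains almost the whole of $d^*/2$,
in addition to the term that the hyperparameter controls.

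\section*{Appendix A.}
This appendix derives the main results from the lemmas of Sections \ref{sec:volume} and \ref{sec:construct}.

\subsection*{Proof of Theorem \ref{th:one}}
{\bf Proof:}
Apply Lemma \ref{lem:smooth} with $L=4$ to the tensor of Lemma \ref{lem:pentagon}.
We obtain a regular true model with $I_0=20$, $d'=8+3+4=15$, and $d^*=20\cdot35-1=699$.
For $K=K_1=21$, Lemma \ref{lem:lower} gives $V(\epsilon)\ge c\epsilon^{\nu}$ with
\begin{align*}
\nu=20\cdot19-1+21\cdot15=694.
\end{align*}
Lemma \ref{lem:volume}(ii) and Eq.~\ref{eq:D} give the bounds on $\lambda_X$ and $D(n)$.

If the mixing measure of $w\in W_X^t$ has at most $20$ atoms, it is the true one by (R1).
Then $\rk(w)\ge699$ by Lemma \ref{lem:upper}.
Lemma \ref{lem:keep}(ii) shows that the posterior keeps $21$ components.
For $K=20$, Lemma \ref{lem:keep}(i) gives $V(\epsilon)\le C\epsilon^{699}$.
By Lemma \ref{lem:volume}, $Z_{20}(X^n)/Z_{21}(X^n)=O_p(n^{-(699-694)/2})$.
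{\bf (End of Proof)}

\subsection*{Proof of Theorem \ref{th:many}}
{\bf Proof:}
Take $T$ from Lemma \ref{lem:grid}, and put $K_1=2^NNT$ and $s=2^NN(NJ-N+1)$.
Since $J=\rho K^*$,
\begin{align}
s+2\le2^NN^2J=2^NN^2\rho K^*\le K^*.\label{eq:s}
\end{align}
The decomposition of length $K_1$ has width less than $K^*$, so $K_1>K_0$.
Here $d'=N(2J-1)$.
Choose $L$ such that $I_0=NTL\ge(K_1+\Lambda)d'$, and let $q=q_{\tau,L}$ be given by Lemma \ref{lem:smooth}.

Because $\min\{\eta,d'\}\le d'\min\{\eta,1\}$,
Lemma \ref{lem:lower} gives $V(\epsilon)\ge c\epsilon^\nu$ with $\nu=I_0(s+1)-1$
for all $(K,\eta)$ in the statement.
From Eq.~\ref{eq:s} and $I_0K^*\le d^*$, we have
\begin{align*}
\nu<2^NN^2\rho\,d^*,\qquad \nu<I_0K^*-1.
\end{align*}
The first inequality, Lemma \ref{lem:volume}(ii), and Eq.~\ref{eq:D} prove the bounds on $\lambda_X$ and $D(n)$.

Let the mixing measure of $w\in W_X^t$ have at most $K_0$ atoms.
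Merging equal components and adjusting the number of zero terms,
we obtain a decomposition of $q$ of length $K_0$ and width $s(w)$.
Hence $s(w)\ge K^*$, and Lemma \ref{lem:upper} gives
\begin{align}
\rk(w)\ge I_0K^*-1>\nu.\label{eq:rk}
\end{align}
Lemma \ref{lem:keep}(ii) completes the proof.
{\bf (End of Proof)}

\subsection*{Proof of Corollary \ref{cor:select}}
{\bf Proof:}
For each $K\le K_0$, Eq.~\ref{eq:rk} and Lemmas \ref{lem:keep}(i) and \ref{lem:volume}
show that $Z_K(X^n)/Z_{K_1}(X^n)\to0$ in probability.
Summing over these finitely many $K$ proves the first claim.

For $K<K^*$, the model is a compact set that does not contain $q$,
so its maximum log likelihood falls below the log likelihood of $q$ by an amount of order $n$.
For $K\ge K^*$, the maximum lies between the log likelihoods of $q$ and of the empirical distribution,
which differ by $O_p(1)$.
The BIC penalty $(\dim W_K/2)\ln n$ therefore selects $K^*$.
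{\bf (End of Proof)}

\subsection*{Proof of Theorem \ref{th:limit}}
{\bf Proof:}
Number the items so that $I_0$ is the largest of the $I_j$.
For each $j$, the $K^*$ tensors $B_k^{-j}=\bigotimes_{i\ne j}b_k^{*i}$ are linearly independent.
Indeed, suppose that $\sum_k\gamma_kB_k^{-j}=0$, and let $v\ne0$ be a vector with sum zero.
Moving each $b_k^{*j}$ in the direction $\gamma_kv/a_k^*$ leaves $p_w$ unchanged,
so all $\gamma_k$ vanish by (R2).

Regard $q$ as a matrix whose rows are indexed by item $j$.
By the independence just shown, its column space is $E_j=\operatorname{span}\{b_k^{*j}:k\le K^*\}$.
The independent tensors $B_k^{-0}$ lie in $E_1\otimes\dots\otimes E_N$.
Hence $\dim E_j\ge(K^*)^{1/N}$ for some $j\ge1$.

For any $w\in W_X^t$, this space $E_j$ is contained in $\operatorname{span}\{b_k^j:a_k>0\}$.
The latter is the image of $\operatorname{span}\{B_k:a_k>0\}$ under marginalization,
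so $s(w)\ge(K^*)^{1/N}=\rho K^*$.
Since $d^*\le K^*(N+2)(I_0-1)$, Lemma \ref{lem:upper} gives
\begin{align*}
\rk(w)\ge I_0\rho K^*-1\ge(I_0-1)\rho K^*\ge\frac{\rho\,d^*}{N+2}.
\end{align*}
Now apply Lemma \ref{lem:keep}(i) with $m=K$, Lemma \ref{lem:volume}(i), and Eq.~\ref{eq:D}.
{\bf (End of Proof)}

\section*{Appendix B.}
This appendix proves the volume estimates of Section \ref{sec:volume}.

\subsection*{Proof of Lemma \ref{lem:volume}}
{\bf Proof:}
Pinsker's inequality gives $H_X(w)\ge\|p_w-q\|^2/2$.
Since $q$ is positive, $H_X(w)\le C\|p_w-q\|^2$ when $\|p_w-q\|$ is small.
The statements on $\lambda_X$ follow from these two inequalities and its definition.

Let $\hat q$ be the empirical distribution and $\xi=\sqrt n\|\hat q-q\|$, so that $E[\xi^2]\le1$.
The log likelihood ratio is
\begin{align*}
\ell(w)=n\,\mathrm{KL}(\hat q\|q)-n\,\mathrm{KL}(\hat q\|p_w)\le C\xi^2-\frac n4\|p_w-q\|^2,
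\end{align*}
where we used the chi-square bound for the first divergence and Pinsker's inequality for the second.
In (i), the bound on $V_O$ holds for all $\epsilon$ after enlarging $C$. Therefore
\begin{align*}
\bar Z(O)\le e^{C\xi^2}\int_0^\infty e^{-t}V_O\big(2\sqrt{t/n}\big)dt\le Ce^{C\xi^2}n^{-\nu/2}.
\end{align*}
For (ii), let $n$ be large and $\|p_w-q\|\le n^{-1/2}$. Then
\begin{align*}
\ell(w)=-nH_X(w)+n\sum_x\{\hat q(x)-q(x)\}\ln\frac{p(x|w)}{q(x)}\ge-C(1+\xi),
\end{align*}
so $\bar Z(W)\ge ce^{-C(1+\xi)}n^{-\nu/2}$.
The remaining claims follow from $E[\xi^2]\le1$ and $F_X(n)=-E[\ln\bar Z(W)]$.
{\bf (End of Proof)}

\subsection*{Proof of Lemma \ref{lem:upper}}
{\bf Proof:}
Relabel so that the first component of $w$ is active.
As coordinates, use $a_2,\dots,a_K$ and $I_j-1$ entries of each $b_k^j$.
Among the coordinates of the active components,
choose $\rk(w)$ whose partial derivatives are linearly independent.
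Denote them by $\theta$ and all other coordinates by $\theta'$.
On a small box around $w$, the derivative in $\theta$ is uniformly close to a fixed injective matrix, and hence
\begin{align*}
\|p_{(\theta_1,\theta')}-p_{(\theta_2,\theta')}\|\ge c\|\theta_1-\theta_2\|.
\end{align*}
For each $\theta'$, the set of $\theta$ with $\|p_{(\theta,\theta')}-q\|\le\epsilon$
thus has measure at most $C\epsilon^{\rk(w)}$.
On the intersection $O$ of the box with $W$, the prior density is at most $C\prod_k a_k^{\eta-1}$,
where $k$ runs over the components inactive at $w$.
This is an integrable function of $\theta'$ alone, and Fubini's theorem proves the first claim.

For the active components, variations of $(a_k,b_k^0)$ produce all variations of the $U_k$
that preserve the total mass.
By Eq.~\ref{eq:UB}, the image of the derivative contains every tensor with sum zero in
$\mathbb R^{I_0}\otimes\operatorname{span}\{B_k:a_k>0\}$.
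This proves $\rk(w)\ge I_0s(w)-1$.
If $w$ has the true mixing measure, moving all active copies of each true component together
reproduces every variation of the $K^*$-component model.
Then $\rk(w)\ge d^*$ by (R2).
{\bf (End of Proof)}

\subsection*{Proof of Lemma \ref{lem:lower}}
{\bf Proof:}
We may take $\varphi_b$ to be uniform, since this changes $V$ only by bounded factors.
First let $K=K_1$, and write the given point as $(U^\circ,B^\circ)$.
Near it, $U$ in the simplex of total mass one and the vectors $b_k^j$ with $j\ge1$ are smooth coordinates,
in which the prior density is bounded below.
The linear map $U\mapsto\sum_kU_k\otimes B_k^\circ$ has rank at most $I_0s$ and preserves the total mass,
so its rank on the hyperplane of mass zero is at most $I_0s-1$.
Within a fixed small ball around $U^\circ$,
the set of $U$ with $\|\sum_kU_k\otimes B_k^\circ-q\|\le\epsilon/2$
therefore has measure at least $c\epsilon^{I_0s-1}$.
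If the other $K_1d'$ coordinates are within $c\epsilon$ of their given values, then $\|p_w-q\|\le\epsilon$.
This proves the claim for $K=K_1$.

For $K>K_1$, there are two ways to proceed.
Splitting one component into $K-K_1+1$ equal copies gives an interior point of $W_K$ of the same width,
which adds $(K-K_1)d'$ to the exponent.
Alternatively, require the last $K-K_1$ mixing ratios to have sum at most $c\epsilon$.
This sum has the beta distribution with parameters $(K-K_1)\eta$ and $K_1\eta$.
It is independent of the renormalized first $K_1$ ratios, which are symmetric Dirichlet.
Applying the case $K=K_1$ to those components with $\epsilon/2$ adds $(K-K_1)\eta$ to the exponent.
We take the smaller of the two exponents.
{\bf (End of Proof)}

\subsection*{Proof of Lemma \ref{lem:keep}}
{\bf Proof:}
Let $\mathcal F$ be the set of parameters whose mixing measures have at most $m$ atoms.
Its complement is the union of the open sets $\Gamma(m+1,\delta)$, which increase as $\delta\downarrow0$.
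Thus $\mathcal F$ is compact.
Every point of $\mathcal F$ has a neighborhood whose volume function is at most $C\epsilon^{\nu'}$.
For points in $W_X^t$ this is Lemma \ref{lem:upper},
and for the other points the volume vanishes when $\epsilon$ is small.
A finite subcover gives an open set $O\supset\mathcal F$ with $V_O(\epsilon)\le C\epsilon^{\nu'}$.

If $K\le m$, then $\mathcal F=W$, which proves (i).
In (ii), Lemma \ref{lem:volume} shows that the posterior probability of $O$ is $O_p(n^{-(\nu'-\nu)/2})$.
The compact set $W\setminus O$ is contained in $\Gamma(m+1,\delta)$ for some $\delta>0$.
{\bf (End of Proof)}

\section*{Appendix C.}
This appendix verifies the constructions of Section \ref{sec:construct}.
We use two consequences of the injectivity of the derivative of $\Psi$ at a decomposition:
the $B_k$ are linearly independent, and $\Psi$ is injective on a neighborhood of the decomposition.

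To check this injectivity at $\sum_ku_k\otimes A_k$, where the product tensors $A_k$ are linearly independent,
it suffices to prove that
\begin{align}
\sum_k(\dot u_k\otimes A_k+u_k\otimes\dot A_k)=0
\quad\Longrightarrow\quad \dot A_k\in\mathbb RA_k\ \text{ for all }k.\label{eq:tangent}
\end{align}
Here $\dot A_k$ is a first-order variation of $A_k$,
that is, a sum of $N$ terms in each of which one factor is replaced by an arbitrary vector.
Indeed, if the factors keep their sums, then $\dot A_k\in\mathbb RA_k$ forces $\dot A_k=0$.
The variations of the factors are recovered from the marginals of $\dot A_k$, so they vanish.
Independence of the $A_k$ then gives $\dot u_k=0$.

\subsection*{Proof of Lemma \ref{lem:smooth}}
{\bf Proof:}
Normalize $Q$, and first let $L=1$.
On each item, $\mathcal S_\tau$ is invertible, preserves the sum,
and makes every nonzero nonnegative vector positive.
It therefore maps the two given decompositions to decompositions of $\mathcal S_\tau Q$
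with positive factors and unchanged widths.
For small $\tau$, the derivative of $\Psi$ remains injective at the first of them.

The decompositions of a fixed length and total mass one form a compact set.
Suppose that, along a sequence $\tau\to0$,
$\mathcal S_\tau Q$ has a decomposition of length $K^*$ that is not a reordering of the smoothed rigid one.
A subsequence converges to a decomposition of $Q$, which is the rigid one after reordering.
The smoothed rigid decompositions have the same limit.
This contradicts the local injectivity of $\Psi$, so the smoothed decomposition is rigid for small $\tau$.
Similarly, width is lower semicontinuous.
Hence decompositions of length $K_0$ and width less than $K^*$ along a sequence $\tau\to0$
would yield such a decomposition of $Q$.

Now let $L$ be arbitrary.
The two smoothed decompositions extend to $q_{\tau,L}$ by splitting the $U_k$.
Conversely, summing over the $L$ copies turns any decomposition of $q_{\tau,L}$
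into one of $q_{\tau,1}$ with the same $B_k$ and the same width.
This transfers the bound on the width.
For length $K^*$, it also determines the $B_k$, and their independence determines the $U_k$.
In the same way, summing a vector $(\dot U,\dot B)$ in the kernel of the derivative over the copies
gives $\dot B=0$, and then $\dot U=0$.
Finally, $(a_k,b_k^0)\mapsto U_k$ is a diffeomorphism where $a_k>0$, so (R1) and (R2) hold.
{\bf (End of Proof)}

\subsection*{Proof of Lemma \ref{lem:pentagon}}
{\bf Proof:}
For $i\le4$, we have $g_i=\alpha\beta-(2i+1)\beta+i(i+1)$.
Together with $g_5$, these functions span $1,\alpha,\beta,\alpha\beta$.
The twenty points at which $g$ is evaluated are distinct,
so the vectors $u_{rl}$ are nonzero and no two are proportional.
In the fourth row, $u_{4l}(i)=0$ if and only if $l-i\equiv0$ or $1$ modulo $5$.

\emph{The second decomposition.}
We decompose $Q$ separately for each value of item $1$.
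The value $\mathsf R_r$ contributes the matrix $\sum_lu_{rl}\otimes e_l$, with item $2$ fixed at $r$.
For $r\le3$, every $u_{rl}$ is a convex combination of $u_{r1}$ and $u_{r5}$, so two terms suffice.
The value $\mathsf C_l$ contributes $\sum_ru_{rl}\otimes e_r$, with item $3$ fixed at $l$.
Every $u_{rl}$ is a convex combination of $u_{3l}$ and $u_{4l}$, so again two terms suffice.
For $\mathsf R_4$, we use the five terms $e_i\otimes(g_i(l,l))_{l\le5}$.
Their second factors are quadratic polynomials in $l$, so they span at most three dimensions.
The length is $6+10+5=21$, and the width is at most $6+10+3=19$.

\emph{Uniqueness.}
On items $1,2,3$, the support of $Q$ consists of the cells $(\mathsf R_r,r,l)$ and $(\mathsf C_l,r,l)$.
The support of a nonzero term of a decomposition is a product set inside it.
Such a term is therefore of one of three kinds:
a row term, with items $1$ and $2$ fixed at $(\mathsf R_r,r)$;
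a column term, with items $1$ and $3$ fixed at $(\mathsf C_l,l)$;
or a pair term, with support $\{\mathsf R_r,\mathsf C_l\}\times\{r\}\times\{l\}$.

Call a position $(r,l)$ open if it has no pair term.
At an open position, $u_{rl}$ is a nonnegative combination of the vectors $U_k$ of the terms of row $r$,
and also of those of column $l$.
Let $m$ and $m'$ be the numbers of open positions in the first three rows and in the fourth row.
A row $r\le3$ with $o\le5$ open positions needs at least $\min\{o,2\}\ge2o/5$ row terms.
A column with $o\le3$ open positions in the first three rows needs at least $\min\{o,2\}\ge2o/3$ column terms.

The fourth row needs at least $m'$ row terms, by the usual fooling-set argument \cite{FKPT}.
Namely, the entries $u_{4l}(l-2)$, with indices modulo $5$, are positive.
For $l\ne l'$, one of $u_{4l}(l'-2)$ and $u_{4l'}(l-2)$ is zero,
so no row term contributes to two of these positive entries.

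The number of nonzero terms is therefore at least
\begin{align*}
(20-m-m')+\Big(\frac25+\frac23\Big)m+m'=20+\frac{m}{15}.
\end{align*}
If $m=0$ and $m'>0$, at least one column term is needed in addition.
Thus a decomposition of length $20$ has no open position.
It consists of exactly one pair term at each position, and so it is Eq.~\ref{eq:pentagon}.

\emph{The derivative.}
For $k=(r,l)$, put $P_k=e_{\mathsf R_r}+e_{\mathsf C_l}$ and $A_k=P_k\otimes e_r\otimes e_l$.
These tensors have disjoint supports.
Let $\dot A_k[z]\in\mathbb R^9$ be the part of $\dot A_k$ at the position $z$ of items $2$ and $3$.
Write $k\sim z$ if the two positions differ in exactly one coordinate.
For $k\ne z$, we have $\dot A_k[z]=\gamma_{kz}P_k$ with a scalar $\gamma_{kz}$, which is zero unless $k\sim z$.
The hypothesis of Eq.~\ref{eq:tangent} at $z$ reads
\begin{align*}
\dot u_z\otimes P_z+u_z\otimes\dot A_z[z]+\sum_{k\sim z}\gamma_{kz}u_k\otimes P_k=0.
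\end{align*}
Each $P_k$ with $k\sim z$ has a nonzero coordinate at which $P_z$ and the other $P_{k'}$ in the sum vanish.
That coordinate gives a linear relation between $u_z$ and $u_k$ in which $u_k$ has the coefficient $\gamma_{kz}$.
Hence $\gamma_{kz}=0$.
The remaining equation gives $\dot A_z[z]\in\mathbb RP_z$, which proves Eq.~\ref{eq:tangent}.
{\bf (End of Proof)}

\subsection*{Proof of Lemma \ref{lem:grid}}
For a tensor $B$ on items $1,\dots,N$ and $z\in G$,
let $B[z]\in(\mathbb R^2)^{\otimes N}$ be the block obtained by fixing $z$ and letting $\omega$ vary.
The only nonzero block of $A_k$ is
\begin{align*}
A_k[k]=P_k=v_{k_2}\otimes\dots\otimes v_{k_N}\otimes v_{k_1}.
\end{align*}
Write $k\sim z$ if $k$ and $z$ differ in exactly one coordinate.
We need two facts.
\begin{description}
\item[(F1)] If $T\ge NJ$, then for each $z$ the vectors $u_z$ and $u_k$ $(k\sim z)$ are linearly independent.
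\item[(F2)] Let $k$ and $z$ differ exactly in coordinate $i$.
A nonzero tensor obtained from $P_k$ by replacing its $i$th factor is not a multiple of $P_z$.
\end{description}
For (F1), note that $u_k=(t^{-|k|})_{t\le T}\otimes k$, where $k$ is regarded as a vector in $\mathbb R^N$.
By the Vandermonde determinant, the vectors $(t^{-m})_{t\le T}$ with $N\le m\le NJ$ are independent,
so we can treat each value of $|k|$ separately.
The value $|z|$ occurs only for $z$ itself.
A value $|z|+r$ with $r\ne0$ occurs only for vectors of the form $z+re_i$.
If $\sum_i\gamma_i(z+re_i)=0$, adding the coordinates gives $(|z|+r)\sum_i\gamma_i=0$.
Since $|z|+r>0$, we get $\sum_i\gamma_i=0$, and then $r\gamma_i=0$ for every $i$.
For (F2), the factors at position $i-1$ are $v_{k_i}$ and $v_{z_i}$, which are not proportional.
This position differs from $i$ because $N\ge2$.

First, we examine the derivative.
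\begin{lemma}
\label{lem:immersion}
If $T\ge NJ$, the derivative of $\Psi$ is injective at Eq.~\ref{eq:gridtrue}.
\end{lemma}
{\bf Proof of Lemma \ref{lem:immersion}:}
The block $\dot A_k[z]$ vanishes unless $k=z$ or $k\sim z$.
The hypothesis of Eq.~\ref{eq:tangent} gives
\begin{align*}
\dot u_z\otimes P_z+u_z\otimes\dot A_z[z]+\sum_{k\sim z}u_k\otimes\dot A_k[z]=0.
\end{align*}
Take the second factor modulo $\mathbb RP_z$.
By (F1), every $\dot A_k[z]$ in this equation, including $k=z$, is a multiple of $P_z$.
If $k$ and $z$ differ exactly in coordinate $i$,
then $\dot A_k[z]$ is obtained from $P_k$ by replacing its $i$th factor, so it vanishes by (F2).
Hence $\dot A_k\in\mathbb RA_k$ for all $k$.
{\bf (End of Proof)}

Second, we consider all values of $t$ together.
Define the slices $M_{t,h}=\sum_{k\in G}k_ht^{-|k|}A_k$ for $t\ge1$ and $h\le N$.
A tuple $(B_1,\dots,B_K)\in\mathcal P^K$ \emph{covers} a slice
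if the slice is a nonnegative combination of its members.
\begin{lemma}
\label{lem:infinite}
If $(B_1,\dots,B_K)$ covers all the slices, its span has dimension at least $J^N$.
If also $K=J^N$, its members are the normalized tensors $A_k$ in some order.
\end{lemma}
{\bf Proof of Lemma \ref{lem:infinite}:}
For $B\in\mathcal P$, the set $\{z:B[z]\ne0\}$ is a product set.
It has a coordinatewise largest element, which we call the top of $B$.

Fix $k\in G$, and write $M_{t,1}=\sum_l\gamma_l(t)B_l$ with $\gamma_l(t)\ge0$.
The mass of the block $M_{t,1}[z]$ lies between $t^{-|z|}$ and $Ct^{-|z|}$, with $C$ independent of $t$.
There is an $l$ whose term supplies at least $1/K$ of the mass of $M_{t,1}[k]$ for infinitely many $t$.
Then $B_l[k]\ne0$, and $\gamma_l(t)\ge t^{-|k|}/K$ for these $t$.
If $|z|>|k|$, the mass of $B_l[z]$ is at most $CKt^{|k|-|z|}$ for the same $t$, so $B_l[z]=0$.
Thus $k$ is the top of $B_l$.
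Tensors with distinct tops are linearly independent:
in a nontrivial combination, take a term whose top $k$ has the largest $|k|$,
and observe that no other term contributes to the block at $k$.
This proves the first claim.

If $K=J^N$, we can index the members by their tops.
With $T=NJ$, write $Q_T=\sum_{k\in G}U_k\otimes B_k$.
We prove by downward induction on $|z|$ that
\begin{align}
B_k[z]=0\quad(k\ne z),\qquad U_z\otimes B_z[z]=u_z\otimes P_z.\label{eq:induction}
\end{align}
Assume Eq.~\ref{eq:induction} at all $z'$ with $|z'|>|z|$,
and let $\mathcal N=\{k\ne z:B_k[z]\ne0\}$.
Every $k\in\mathcal N$ satisfies $k\ge z$ coordinatewise.
Suppose that it differs from $z$ in two or more coordinates.
Raising one of these coordinates of $z$ to that of $k$ gives $z'\ne k$ with $|z'|>|z|$ and $B_k[z']\ne0$,
contrary to the hypothesis.
So $k$ differs from $z$ in a single coordinate $i$.

By Eq.~\ref{eq:induction} at $k$,
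$U_k$ and $B_k[k]$ are nonzero multiples of $u_k$ and $P_k$, respectively.
Since $B_k$ is a product tensor, $B_k[z]$ differs from $B_k[k]$ only in its $i$th factor.
By (F2), it is not a multiple of $P_z$.
Now the block of $Q_T$ at $z$ gives
\begin{align*}
u_z\otimes P_z-\sum_{k\in\mathcal N}U_k\otimes B_k[z]=U_z\otimes B_z[z].
\end{align*}
Regard both sides as matrices with rows indexed by item $0$.
The right-hand side has rank at most one.
By (F1), the rank of the left-hand side is the dimension of the span of $P_z$ and the $B_k[z]$ with $k\in\mathcal N$.
This is at least two unless $\mathcal N$ is empty.
Hence $\mathcal N$ is empty, and Eq.~\ref{eq:induction} holds at $z$.
It follows that each $B_k$ is a multiple of $A_k$.
{\bf (End of Proof)}

Last, we return to a finite $T$.

\noindent{\bf Proof of Lemma \ref{lem:grid}:}
Fixing $(t,h)$ and $\omega=\sigma$ in Eq.~\ref{eq:grid} gives the nonzero product tensor
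\begin{align*}
\prod_{i=1}^N\Big(1\{\omega_i=\sigma_i\}\;z_i^{\,1\{i=h\}+\sigma_{i-1}}\;t^{-z_i}\Big).
\end{align*}
These tensors, multiplied by $e_{(t,h)}$ on item $0$, form a decomposition of length $2^NNT$.
For fixed $(h,\sigma)$, they depend on $t$ only through the factor $t^{-|z|}$,
and $|z|$ takes $NJ-N+1$ values.
The width is therefore at most $2^NN(NJ-N+1)$.

Put $K^*=J^N$, and let $\mathcal A\subset\mathcal P^{K^*}$ be the set of orderings of the normalized $A_k$.
Since the $A_k$ are independent, the coefficients $U$ in $Q_{NJ}=\Psi(U,B)$
are close to those of Eq.~\ref{eq:gridtrue} when $B$ is close to a point of $\mathcal A$.
By Lemma \ref{lem:immersion}, $\Psi$ is locally injective there.
Hence $\mathcal A$ has an open neighborhood $O$
in which no other tuple covers the slices with $t\le NJ$.

Consider the two sets
\begin{align*}
&\{B\in\mathcal P^{K^*}\setminus O: B\text{ covers the slices with }t\le T\},\\
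&\{B\in\mathcal P^{K_0}:\dim\operatorname{span}B<K^*,\ B\text{ covers the slices with }t\le T\}.
\end{align*}
They are compact, because the coefficients in a cover are bounded by the mass of the slice.
They decrease with $T$, and by Lemma \ref{lem:infinite} each has empty intersection over all $T$.
Both are therefore empty for some $T\ge NJ$.
For this $T$, emptiness of the first set, the choice of $O$, and Lemma \ref{lem:immersion}
show that Eq.~\ref{eq:gridtrue} is rigid.
A decomposition of length $K_0$ and width less than $K^*$ would give an element of the second set,
after the $B_k$ of its zero terms are replaced by that of a nonzero term.
So no such decomposition exists.
{\bf (End of Proof)}

\end{document}
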